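\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|#1\|_F}

\title{Rethinking the Polyak--\L{}ojasiewicz Inequality\\ for LoRA Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park's analysis of LoRA in the neural tangent kernel regime \cite{park} recommends rank one for binary classification when the LoRA parameters comfortably outnumber the $M$ scalar targets. Its cross-entropy guarantee assumes a Polyak--\L{}ojasiewicz (PL) inequality on a sublevel set, and a proof of that inequality is left open. We determine how far such a proof can go in the Gaussian feature model of the same paper, for squared error and for label-smoothed cross-entropy. First, consider rank one on an $m\times n$ layer with $|m-n|<M<m+n$, both inequalities holding by a constant factor. The PL inequality holds up to loss $e^{-\Theta}$ and no further, where $\Theta$ is explicit and the level is exact up to polynomial factors. For wide square layers it is about $(4en/M)^{-M}$, so widening the layer \emph{lowers} it. Second, on square layers the obstruction persists with full-rank factors at every rank $r=o(\sqrt M)$. Third, the PL inequality holds at every level once $r(|m-n|+r)\ge(1+\eta)M$. The count that governs PL is thus $r(|m-n|+r)$, rather than the capacity $r(m+n-r)$. All three results hold with probability tending to one, on the set to which gradient flow is confined.
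\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank adaptation (LoRA, \cite{hu}) fine-tunes an $m\times n$ weight matrix through a product $uv^\top$ with inner dimension $r$. In the neural tangent kernel (NTK) regime the loss is a convex function of this product, so all non-convexity comes from the factorization. Jang, Lee and Ryu \cite{jang} showed that, with $M$ scalar targets and after a generic perturbation, there are no spurious local minima when $r(r+1)/2>M$.

Park \cite{park} argues that much smaller ranks are enough. The organizing quantity there is the capacity ratio $\rho=r(m+n-r)/M$, which is already $24$ at rank one on the canonical RoBERTa-base setup. For Gaussian features and $\rho>1$, the feature operator is well conditioned on any \emph{fixed} tangent space of the rank-$r$ manifold, with smallest singular value at the Marchenko--Pastur edge. This makes a Polyak--\L{}ojasiewicz (PL) inequality plausible. Theorem~2 of \cite{park} assumes one on the sublevel set of the initialization, and that paper names its proof as a next step.

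Read literally, the assumption fails at the stationary point $u=v=0$. That objection is easy to repair. Gradient flow from the usual initialization keeps $v$ of full rank, and one may restrict attention to a smaller sublevel set. The real question is how small the level must be. One would expect a constant fraction of the initial loss to suffice, and more capacity to help.

We show that both expectations are wrong. For square layers and every rank $r=o(\sqrt M)$, there is a non-global stationary point with full-rank factors whose loss is at most $e^{-(1-o(1))\Theta}$ (Theorem~\ref{thm:fail}). The exponent is explicit, and $e^{-\Theta}=((2e+o(1))\rho)^{-M}$ as $\rho\to\infty$. At rank one this is exact: the lowest non-global stationary point has loss $e^{-\Theta+O(\log M)}$, and PL holds below that scale (Theorem~\ref{thm:sharp}). On the canonical setup the leading term $e^{-\Theta}$ is about $10^{-135}$. Conversely, PL holds at every level when $r(|m-n|+r)\ge(1+\eta)M$ (Theorem~\ref{thm:pl}). For square layers the rank needed for a level-set PL argument therefore has the same order $\sqrt M$ as the threshold of \cite{jang}. For sufficiently rectangular layers, rank one is enough.

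Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} describes the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:eval} evaluates them at transformer sizes. Sections~\ref{sec:limits} and~\ref{sec:conclusion} give limitations and conclusions. The appendices contain the proofs.

\section{Related work}
\label{sec:related}

\paragraph{LoRA landscapes.}
Beyond \cite{jang,park}, spurious minima have been studied under restricted strong convexity \cite{kim} and, for cross-entropy, under a restricted isometry condition \cite{zhang}. Nguyen-Chi et al.\ \cite{nguyenchi} give conditions that exclude full-rank stationary points after a generic perturbation. Li, Zhang and Giannakis \cite{li} note that the saddle at the origin rules out a global PL inequality. To our knowledge, no earlier work locates the lowest non-global stationary point, which is what decides a PL inequality on a sublevel set.

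\paragraph{PL inequalities.}
For over-parameterized models, PL is usually proved on a ball around the initialization \cite{oymak,liu}. It also holds in some neighborhood of a nondegenerate manifold of minimizers \cite{rebjock}. We measure how large a sublevel set this second statement can cover. Our positive result uses the conservation of imbalance \cite{du}, in the way it is used for linear networks in \cite{min}. It also uses a small-ball bound for intermediate singular values in the style of \cite{szarek,nguyen}.

\paragraph{Random landscapes and tensors.}
Kac--Rice counts are standard for spherical spin glasses \cite{abc} and for Gaussian tensors \cite{draisma}. Second-moment methods for such counts were developed in \cite{subag17,subagzeitouni,kivimae}, and for random polynomial systems in \cite{subag23,montanari}. We follow this general strategy. We take the second moment of a Gaussian-weighted volume, which can be computed from principal angles, and then correct an approximate solution. The triangle inequalities among $M,m,n$ and the polynomial in our generating function \eqref{eq:gf} are those that govern the existence and degree of the hyperdeterminant \cite{gkz}. The proofs do not use that theory.

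\section{Setup and background}
\label{sec:setup}

As in Theorem~2 of \cite{park}, there is no weight decay. After subtracting a constant, the linearized loss is
\[
\hat L(u,v)=\phi\bigl(\A(uv^\top)\bigr),\qquad \A(\Delta)=\bigl(\langle G_i,\Delta\rangle\bigr)_{i=1}^M,\qquad u\in\R^{m\times r},\ v\in\R^{n\times r}.
\]
We use the Gaussian-iid feature model of \cite{park}: the entries of $G_1,\dots,G_M$ are independent $N(0,1)$ variables. The function $\phi$, which contains the labels and pretrained outputs, is deterministic.

Fix $\eta\in(0,1)$. All limits are as $M\to\infty$ with $r\le n\le m\le M^{1/\eta}$. If $m<n$, exchange the roles of the factors, including at initialization. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change between lines. \emph{With high probability} means with probability $1-o(1)$.

\paragraph{Losses.}
Put $\Lambda=M^{1/\eta}$. Except in Proposition~\ref{prop:onehot}, we assume that $\phi:\R^M\to[0,\infty)$ is smooth and convex, and that for some $y$,
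\begin{equation}
\phi(y)=0,\qquad \Lambda^{-1}\le\|y\|\le\Lambda,\qquad \Lambda^{-1}I\preceq\nabla^2\phi(w)\preceq\Lambda I\quad\text{for }\|w-y\|\le1.
\label{eq:regular}
\end{equation}
With $N$ samples and $K$ outputs, squared error is $\phi(w)=\|w-y\|^2/(2N)$ with $M=KN$. Cross-entropy depends only on the centered logits, so $M=(K-1)N$ in an orthonormal basis, and the features remain Gaussian. If every label probability is at least $p_0>0$, its Hessian on the unit ball around $y$ lies between $e^{-2}p_0I/N$ and $I/N$. Thus \eqref{eq:regular} covers any inverse-polynomial amount of label smoothing.

\paragraph{The PL inequality.}
LoRA starts at $u_0=0$ with $v_0$ of full column rank. Gradient flow conserves $v^\top v-u^\top u$ \cite{du}, so it stays in
\[
\I=\{(u,v):v^\top v-u^\top u=v_0^\top v_0\}.
\]
Every matrix $U\operatorname{diag}(\sigma_i)V^\top$ of rank at most $r$ has a factorization in $\I$. Indeed, rotate so that $v_0^\top v_0=\operatorname{diag}(d_i)$, and take $v=V\operatorname{diag}(q_i)$ and $u=U\operatorname{diag}(\sigma_i/q_i)$ with $q_i^2-\sigma_i^2/q_i^2=d_i$. We say that \emph{PL holds at level $\ell$} if, for some $\mu>0$,
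\[
\tfrac12\fnorm{\nabla\hat L}^2\ge\mu\,(\hat L-\inf\hat L)\qquad\text{on }\I\cap\{\hat L\le\ell\}.
\]
At the level of the initialization this is weaker than the assumption in \cite{park}, which is not restricted to $\I$.

Write $\T_\Delta$ for the tangent space of the rank-$r$ manifold at $\Delta$, and $p=r(m+n-r)$ for its dimension. If $\Delta$ has rank $r$, a factorization of $\Delta$ is stationary exactly when $\A^*\nabla\phi(\A\Delta)\perp\T_\Delta$.

\section{Theoretical analysis}
\label{sec:theory}

The negative results concern the regime
\begin{equation}
m+n\ge(1+\eta)M,\qquad r(m-n)\le(1-\eta)M,\qquad r^2=o(M).
\label{eq:regime}
\end{equation}
The first condition says that rank one already has spare capacity. The second is automatic for square layers. In this regime the optimal value is zero, so a stationary point is non-global exactly when its loss is positive.

\begin{lemma}[Interpolation]
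\label{lem:interp}
Under \eqref{eq:regime}, for each fixed $y\ne0$, with high probability there is a rank-one $\Delta$ with $\A(\Delta)=y$.
\end{lemma}

\subsection{Low stationary points via nearly degenerate tensors}

At a stationary point of small positive loss, the normalized gradient $\zeta$ of $\phi$ satisfies $\A^*\zeta\perp\T_\Delta$. Hence $\zeta\perp\A(\Delta)\approx y$. This suggests looking at the standard Gaussian tensor $T\in y^\perp\otimes\R^{m\times n}$ defined by $\langle T,z\otimes\Delta\rangle=\langle z,\A(\Delta)\rangle$.

A \emph{candidate} $x=(z,\Delta)$ consists of a unit vector $z\in y^\perp$ and a matrix $\Delta=USV^\top$. Here $U,V$ have $r$ orthonormal columns, $\fnorm S=1$, and $\fnorm{S-I/\sqrt r}\le M^{-6}$. Let $\pi$ be the law under which $z,U,V,S$ are independent and uniform. To each candidate attach the subspace
\[
E_x=y^\perp\otimes\Delta+z\otimes\T_\Delta .
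\]
We look for a candidate with $T$ nearly orthogonal to $E_x$. Exact orthogonality would be $M+p-2$ equations in $M+p-3$ unknowns, one equation too many. For two candidates, let $\sigma_1\ge\sigma_2\ge\cdots$ be the cosines of the principal angles between $E_x$ and $E_{x'}$, and set
\begin{equation}
\mathcal R_\eps(x,x')=\prod_i\Bigl(1-\frac{\sigma_i^2}{(1+\eps^2)^2}\Bigr)^{-1/2}.
\label{eq:R}
\end{equation}

\begin{lemma}[Correction]
\label{lem:correct}
Assume \eqref{eq:regime} and $0<\eps\le e^{-cM}$. Suppose that $\E\,\mathcal R_\eps(x,x')\le1+o(1)$ for independent $x,x'\sim\pi$. Then with high probability there is a matrix of rank $r$ whose factorizations are stationary and satisfy $0<\hat L\le M^C\eps^2$.
\end{lemma}

\subsection{The second moment and the exponent $\Theta$}

Define
\begin{equation}
t_1=\frac{r(m+n)-M}2,\quad t_2=\frac{M-r(m-n)}2,\quad t_3=\frac{M+r(m-n)}2,\quad
\Theta=\sum_{i\ne j}t_i\log\Bigl(1+\frac{t_j}{t_i}\Bigr),
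\label{eq:theta}
\end{equation}
where the sum is over ordered pairs. Under \eqref{eq:regime} we have $n\ge cm\ge cM$, $t_1\ge crm$, and $cM\le t_2,t_3\le M$. Therefore
\begin{equation}
cM\log(2r)\le\Theta\le CM\log M,\qquad r^2\log M=o\bigl(M\log(2r)\bigr).
\label{eq:sizes}
\end{equation}
For the last relation, treat $r\le M^{1/4}$ and $r>M^{1/4}$ separately.

\begin{lemma}[Second moment]
\label{lem:second}
Under \eqref{eq:regime}, there is a constant $C_1$ such that $\E\,\mathcal R_\eps\le1+o(1)$ for $\eps=e^{-\Theta/2}M^{C_1r^2}$.
\end{lemma}

\begin{theorem}[Failure of PL]
\label{thm:fail}
Under \eqref{eq:regime}, with high probability $\I$ contains a non-global stationary point with $\operatorname{rank}(uv^\top)=r$ and
\[
\hat L(u,v)\le e^{-\Theta}M^{Cr^2}=e^{-(1-o(1))\Theta}.
\]
In particular, PL fails at this level and at every higher level.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:interp}--\ref{lem:second} and \eqref{eq:sizes}. The lemmas are proved in Appendices~\ref{app:tools}--\ref{app:second}.

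\subsection{A matching bound at rank one}

A first-moment count gives the same exponent from the other side.

\begin{lemma}[First moment]
\label{lem:first}
Assume \eqref{eq:regime} with $r=1$, and let $\ell\le e^{-\Theta}$. The probability that some stationary point has $0<\hat L\le\ell$ is at most $M^C\sqrt{\ell e^{\Theta}}$.
\end{lemma}

\begin{theorem}[The PL level at rank one]
\label{thm:sharp}
Assume \eqref{eq:regime} with $r=1$. With high probability, the least loss of a non-global stationary point lies between $M^{-C}e^{-\Theta}$ and $M^{C}e^{-\Theta}$. Moreover, PL holds at the first of these levels and fails at the second.
\end{theorem}

Both proofs are in Appendix~\ref{app:first}. The loss enters $\Theta$ only through $M$, so there is no further divide here between squared error and smoothed cross-entropy.

\subsection{The rank at which PL returns}

\begin{theorem}[PL at every level]
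\label{thm:pl}
Suppose $r(m-n+r)\ge(1+\eta)M$. With high probability,
\[
\fnorm{\nabla\hat L(u,v)}\ge M^{-C}\sigma_{\min}(v_0)\,\bigl\|\nabla\phi(\A(uv^\top))\bigr\|\qquad\text{for all }(u,v)\in\I .
\]
Consequently PL holds at every level. For squared error one may take $\mu=M^{-C}\sigma_{\min}(v_0)^2$ on all of $\I$.
\end{theorem}

For square layers, Theorems~\ref{thm:fail} and~\ref{thm:pl} place the transition at rank of order $\sqrt M$. When $m-n\gg\sqrt M$, they place it at $r(m-n)=(1+o(1))M$, including the constant.

With one-hot labels the minimum of cross-entropy is not attained, and \eqref{eq:regular} does not apply. PL then fails for the familiar reason that the loss has an exponential tail. We record this for completeness.

\begin{proposition}[One-hot labels]
\label{prop:onehot}
Under \eqref{eq:regime}, for cross-entropy with one-hot labels, with high probability PL fails at every positive level.
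\end{proposition}

Theorem~\ref{thm:pl} and Proposition~\ref{prop:onehot} are proved in Appendix~\ref{app:pl}.

\section{Evaluation at transformer sizes}
\label{sec:eval}

Table~\ref{tab:values} evaluates the formulas at $M=64$, the canonical value in \cite{park}. It reports leading terms of asymptotic theorems, with no experiments and no finite-size guarantee. Every row has ample capacity, so $\rho$ does not distinguish the two behaviors.

\begin{table}[h]
\centering
\caption{The two dimension counts and the leading term of the PL level, for $M=64$.}
\label{tab:values}
\begin{tabular}{ccccl}
\toprule
$m\times n$ & $r$ & $\rho$ & $r(m-n+r)$ & PL level\\
\midrule
$768\times768$ & 1 & 24 & 1 & $e^{-\Theta}\approx10^{-135}$\\
$1024\times1024$ & 1 & 32 & 1 & $e^{-\Theta}\approx10^{-143}$\\
$768\times768$ & 2 & 48 & 4 & at most $e^{-\Theta}\approx10^{-154}$\\
$768\times768$ & 12 & 286 & 144 & every level\\
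$3072\times768$ & 1 & 60 & 2305 & every level\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations}
\label{sec:limits}

We do not claim that the stationary points of Theorem~\ref{thm:fail} are local minima, or that training from a random start approaches them. They rule out PL on sublevel sets, and leave room for arguments along a particular trajectory. The model has Gaussian features, labels independent of the features, and no weight decay. Real Jacobians are far from Gaussian \cite{park}.

The exponent $\Theta$ is proved to be exact only at rank one, and Theorem~\ref{thm:sharp} does not estimate $\mu$. For square layers, we do not determine the constant in the $\sqrt M$ transition. For one-hot labels we disprove PL but do not locate the lowest stationary point.

\section{Conclusion}
\label{sec:conclusion}

Spare capacity lets rank-one LoRA interpolate Gaussian features, but does not give it a useful PL sublevel set. On a square layer the largest PL level is exponentially small, and it decreases as the layer widens. The inequality holds at every level once $r(|m-n|+r)$ exceeds the number of targets by a constant factor. The PL assumption of \cite{park} can thus be established, along $\I$ and with smoothed labels, at rank one for sufficiently rectangular layers. For square layers it requires rank of order $\sqrt M$.

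\appendix

\section{Preliminaries and proof of Lemma~\ref{lem:interp}}
\label{app:tools}

Write $\hat y=y/\|y\|$ and $G_0=\A^*\hat y$. The matrix $G_0$ is standard Gaussian and independent of $T$. We write $P_E$ for the orthogonal projection onto $E$.

\paragraph{Minimizers on hyperplanes.}
Let $\zeta$ be a unit vector with $h=|\langle\zeta,y\rangle|<1/(2\Lambda)$. The projection of $y$ onto $\zeta^\perp$ has loss at most $\Lambda h^2/2$. By convexity and \eqref{eq:regular}, $\phi$ has a unique minimizer $w=w(\zeta)$ on $\zeta^\perp$, and
\begin{equation}
\|w-y\|\le\Lambda h,\qquad\nabla\phi(w)=\theta\zeta,\qquad|\theta|\le\Lambda^2h .
\label{eq:w}
\end{equation}
The implicit function theorem shows that $w(\zeta)$ is smooth. Differentiate $\langle\zeta,w\rangle=0$ and $\nabla\phi(w)=\theta\zeta$ in a direction $\dot\zeta\in\{\zeta,w\}^\perp$. This gives $\dot w\perp\zeta$ and
\begin{equation}
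\dot w=\theta\,\bigl(P_{\zeta^\perp}\nabla^2\phi(w)|_{\zeta^\perp}\bigr)^{-1}\dot\zeta .
\label{eq:dw}
\end{equation}
For non-unit $\zeta$ we put $w(\zeta)=w(\zeta/\|\zeta\|)$.

\paragraph{The target is a regular value.}
By Sard's theorem, the critical values of $\A$ on the rank-$r$ manifold form a null set. This set is a cone, and its law is rotation invariant. The probability that it contains $y\neq0$ therefore does not depend on $y$, and is zero by Fubini's theorem.

\paragraph{Gaussian weights.}
Let $E_x$ be subspaces of equal dimension, indexed by $x\sim\pi$. Let $W_x$ be $\exp(-\|P_{E_x}T\|^2/2\eps^2)$ divided by its mean. Under the tilted law $\PP_x=W_x\PP$, the coordinates of $T$ in $E_x$ have variance $\eps^2/(1+\eps^2)$. All other coordinates of $\A$ are unchanged. For standard Gaussians $g,g'$ with correlation $\sigma$,
\[
\E\, e^{-(g^2+g'^2)/2\eps^2}=\bigl((1+\eps^{-2})^2-\sigma^2\eps^{-4}\bigr)^{-1/2}.
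\]
Using principal vectors, we obtain $\E W_xW_{x'}=\mathcal R_\eps(x,x')$. For any events $\mathcal G_x$ it follows that
\begin{equation}
\PP(\text{no }\mathcal G_x\text{ occurs})\le4(\E\,\mathcal R_\eps-1)+2\sup_x\PP_x(\mathcal G_x^c).
\label{eq:tool}
\end{equation}
Indeed, on the event in question either $\int W_x\,d\pi\le1/2$ or $\int W_x1_{\mathcal G_x^c}\,d\pi\ge1/2$. Apply Chebyshev's inequality to the first case and Markov's to the second.

\paragraph{Proof of Lemma~\ref{lem:interp}.}
Use \eqref{eq:tool} with the subspaces $y^\perp\otimes uv^\top$, for uniform unit vectors $u,v$. With $b_1=\langle u,u'\rangle$ and $b_2=\langle v,v'\rangle$, we have $\mathcal R_\eps\le(1-b_1^2b_2^2)^{-M/2}$ for every $\eps$. This bound tends to one in probability. Its $(1+\eta/2)$-th power is at most
\[
(1-b_1^2)^{-\kappa m/2}(1-b_2^2)^{-\kappa n/2},\qquad\kappa=\frac{1+\eta/2}{1+\eta}<1 .
\]
This has bounded mean, since $b_1$ has density at most $\sqrt m\,(1-b_1^2)^{(m-3)/2}$, and similarly for $b_2$. So $\E\,\mathcal R_\eps\le1+o(1)$ uniformly in $\eps$.

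Take $\mathcal G_x=\{\|P_{y^\perp}\A(uv^\top)\|\le M\eps\}$, which has $\PP_x(\mathcal G_x^c)\le1/M$, and let $\eps\downarrow0$. By compactness, with high probability some pair $u,v$, chosen from $T$ alone, satisfies $\A(uv^\top)=\langle G_0,uv^\top\rangle\hat y$. The coefficient is almost surely nonzero, so we can rescale. \hfill$\square$

\section{Proof of Lemma~\ref{lem:correct}}
\label{app:correct}

\paragraph{Step 1: A chart.}
Fix a candidate $x=(z_0,\Delta_0)$, and use bases that extend $U$ and $V$. For $Q\in\T_{\Delta_0}\cap\Delta_0^\perp$ and $\dot z\in\{y,z_0\}^\perp$, set
\[
\Delta(Q)=\begin{pmatrix}S+Q_{11}&Q_{12}\\Q_{21}&Q_{21}(S+Q_{11})^{-1}Q_{12}\end{pmatrix},\qquad f(\dot z,Q)=\langle z_0+\dot z,\A\Delta(Q)\rangle .
\]
For small $Q$ the matrix $\Delta(Q)$ has rank $r$. We have $f(0)^2+\|\nabla f(0)\|^2=\|P_{E_x}T\|^2$ and
\[
H:=\nabla^2f(0)=\begin{pmatrix}0&J\\J^\top&\Omega\end{pmatrix},\qquad\Omega[Q,Q]=2\langle R_{22},Q_{21}S^{-1}Q_{12}\rangle .
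\]
Here $J$ is the $(M-2)\times(p-1)$ block of $\A$ between the two coordinate spaces, and $R_{22}$ is the lower right block of $\A^*z_0$. Under $\PP_x$, the matrices $J,R_{22},G_0$ are independent and standard Gaussian. The form $\Omega$ is, up to scaling, the cross-term in Lemma~3 of \cite{park}. It has $2r(n-r)$ nonzero eigenvalues, namely $\pm\sigma_j(R_{22})/\sigma_i(S)$.

\paragraph{Step 2: The Hessian is invertible.}
We claim that $\opnorm{H^{-1}}\le M^C$ with $\PP_x$-probability $1-o(1)$. We use the standard fact that a Gaussian matrix of polynomial size has all singular values in $[M^{-C},M^C]$ with high probability.

The kernel of $J$ is a uniform subspace of dimension $k=p-M+1$, independent of $\Omega$. Realize it as the range of a standard Gaussian matrix $X$ with $k$ columns. By \eqref{eq:regime}, $r(m-n+r)\le M-1$, which is the same as $k\le\operatorname{rank}\Omega$. So $X^\top\Omega X$ and its principal submatrices are almost surely invertible.

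By the Schur complement formula, the reciprocal of the first diagonal entry of $(X^\top\Omega X)^{-1}$ is $X_1^\top\Omega'X_1$. The matrix $\Omega'$ is independent of the first column $X_1$, and $\Omega-\Omega'$ has rank at most $k-1$. Thus $\opnorm{\Omega'}\ge\sigma_k(\Omega)\ge M^{-C}$. Conditioning on all coordinates of $X_1$ except that along a leading eigenvector of $\Omega'$ gives
\[
\PP\bigl(|X_1^\top\Omega'X_1|\le t\opnorm{\Omega'}\bigr)\le2\sqrt t .
\]
By rotation invariance, the resulting bound applies to the quadratic form of $(X^\top\Omega X)^{-1}$ at any fixed unit vector. Polarization and a union bound give $\opnorm{(X^\top\Omega X)^{-1}}\le M^C$ with high probability. Hence the compression $\Omega_0$ of $\Omega$ to $\ker J$ has $\opnorm{\Omega_0^{-1}}\le M^C$.

The solution of $H(a,b)=(f_1,f_2)$ is
\[
b=J^+f_1+\Omega_0^{-1}P_{\ker J}(f_2-\Omega J^+f_1),\qquad a=(J^+)^\top(f_2-\Omega b),
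\]
which proves the claim. By \eqref{eq:tool}, with high probability some candidate satisfies
\begin{equation}
\|P_{E_x}T\|\le M^C\eps,\quad\opnorm{H^{-1}}\le M^C,\quad\opnorm{\A}\le M^C,\quad|\langle G_0,\Delta_0\rangle|\ge1/M .
\label{eq:good}
\end{equation}

\paragraph{Step 3: An exact stationary point.}
Fix such a candidate, and let $\omega=(\dot z,Q)$ range over the closed ball of radius $\eps^{3/4}$. The first three derivatives of $f$ and $\Delta(\cdot)$ are bounded by $M^C$ there. Taylor's theorem gives
\[
|f(\omega)|\le M^C\eps,\qquad\|\nabla f(\omega)-H\omega\|\le M^C\eps .
\]
Define the continuous functions
\[
g=\langle G_0,\Delta(Q)\rangle,\qquad\zeta=z_0+\dot z-(f/g)\hat y,\qquad w=w(\zeta),\qquad\tau=\langle\hat y,w\rangle/g .
\]
By \eqref{eq:good} and \eqref{eq:w}, $|g|\ge1/(2M)$, $\|w-y\|\le M^C\eps$ and $|1/\tau|\le M^C$. By construction, $\zeta\perp\A\Delta(Q)$. Let
\[
F(\omega)=\Bigl(P_{\{y,z_0\}^\perp}\bigl(\A\Delta(Q)-w/\tau\bigr),\ D\Delta(Q)^*\A^*\zeta\Bigr).
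\]
Then $\|F-\nabla f\|\le M^C\eps$. The map $\omega\mapsto\omega-H^{-1}F(\omega)$ therefore takes values of norm at most $M^C\eps\le\eps^{3/4}$. Brouwer's theorem gives a zero of $F$.

At this zero, $\A\Delta(Q)-w/\tau$ lies in the span of $y$ and $z_0$. It is orthogonal to $y$ by the choice of $\tau$, so it is a multiple of $z_0$. It is also orthogonal to $\zeta$, and $\langle\zeta,z_0\rangle=1$. Hence $\A(\tau\Delta(Q))=w$.

The matrix $\A^*\zeta$ is orthogonal to $\Delta(Q)$ and to the range of $D\Delta(Q)$. That range has dimension $p-1$ and lies in $\Delta_0^\perp$, while $\langle\Delta(Q),\Delta_0\rangle=1$. Together they span the tangent space. Since $\nabla\phi(w)$ is a multiple of $\zeta$, every factorization of $\tau\Delta(Q)$ is stationary. Its loss is $\phi(w)\le M^C\eps^2$. Finally, $w$ is a critical value of $\A$ on the rank-$r$ manifold. So $w\ne y$ almost surely, and the loss is positive. \hfill$\square$

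\section{Proof of Lemma~\ref{lem:second}}
\label{app:second}

For independent candidates put
\[
a=\langle z,z'\rangle,\qquad B_1=U^\top U',\qquad B_2=V^\top V',\qquad q=\langle\Delta,\Delta'\rangle=\langle B_1^\top SB_2,S'\rangle .
\]
Let $\alpha_1=1-a^2$, $\beta_i=1-\sigma_i(B_1)^2$ and $\gamma_i=1-\sigma_i(B_2)^2$. Write $\bar\beta,\bar\gamma$ for the averages over $i\le r$, and abbreviate $\alpha\boxplus\beta=1-(1-\alpha)(1-\beta)$.

The variables $a,B_1,B_2,S,S'$ are independent. For $m\ge2r$, an $r\times r$ corner $B$ of a Haar orthogonal $m\times m$ matrix has density
\[
\pi^{-r^2/2}\prod_{i=0}^{r-1}\frac{\Gamma((m-i)/2)}{\Gamma((m-r-i)/2)}\ \det(I-B^\top B)^{(m-2r-1)/2}
\]
on the contractions \cite[Ch.~7]{eaton}. The constant is at most $m^{r^2/2}$. The joint density $\varpi$ of $(a,B_1,B_2)$ therefore satisfies
\begin{equation}
\varpi^2\le Mm^{2r^2}\alpha_1^{M-4}\prod_i\beta_i^{m-2r-1}\gamma_i^{n-2r-1}.
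\label{eq:density}
\end{equation}
Let $\D=\prod_i(1-\sigma_i^2)$, with the principal cosines of \eqref{eq:R}. Each factor of \eqref{eq:R} is at most $(1-\sigma_i^2)^{-1/2}$ and at most $2/\eps$. Hence
\begin{equation}
\mathcal R_\eps\le\D^{-1/2},\qquad\mathcal R_\eps\le\frac{2\sqrt{1-\sigma_1^2}}{\eps}\,\D^{-1/2},\qquad\mathcal R_\eps\le(2/\eps)^{M+p}.
\label{eq:three}
\end{equation}

\paragraph{Step 1: Principal angles.}
We show that
\begin{equation}
\D\ge(1-o(1))\frac{(1-q^2)^{M-3}\,\alpha_1^{3r^2}}{\min(1,\alpha_1+r\bar\beta+r\bar\gamma)}\prod_i(\alpha_1\boxplus\beta_i)^{n-2r}(\alpha_1\boxplus\gamma_i)^{m-2r}(\beta_i\gamma_i)^{2/r}.
\label{eq:D}
\end{equation}
The number $\D$ is the Gram determinant of the union of orthonormal bases of $E_x$ and $E_{x'}$. Write $\T=\T_\Delta$ and $\T'=\T_{\Delta'}$. Let $\bar z,\bar z'$ be the images of $z,z'$ under a quarter turn of their plane. Then $E_x$ is the orthogonal sum of
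\[
\{y,z,z'\}^\perp\otimes\Delta,\qquad \mathcal W=z\otimes\T,\qquad\R\,\bar z\otimes\Delta ,
\]
and similarly for $E_{x'}$. The two first summands are orthogonal to all the others, and contribute $(1-q^2)^{M-3}$.

Split $\R^m$ and $\R^n$ into the principal planes of the column and row spaces and their complements. In the tensor product of two such planes, $\T$ and $\T'$ are hyperplanes. These products account for $3r^2$ principal angles. The other cosines between $\T$ and $\T'$ are $\sigma_i(B_1)$, each $n-2r$ times, and $\sigma_i(B_2)$, each $m-2r$ times. The cosines between $\mathcal W$ and $\mathcal W'$ are $|a|$ times those between $\T$ and $\T'$. So $\mathcal W,\mathcal W'$ contribute at least $\alpha_1^{3r^2}\prod_i(\alpha_1\boxplus\beta_i)^{n-2r}(\alpha_1\boxplus\gamma_i)^{m-2r}$.

The last two vectors contribute $h_1^2h_2^2$. Here $h_1$ is the distance from $\bar z\otimes\Delta$ to $\mathcal W+\mathcal W'$, and $h_2$ is the distance from $\bar z'\otimes\Delta'$ to $\mathcal W+\mathcal W'+\R\,\bar z\otimes\Delta$. The latter space is orthogonal to $\bar z'\otimes\T^\perp$, so $h_2\ge\fnorm{P_{\T^\perp}\Delta'}$. Let $\Xi$ be the unit matrix in the direction of $P_{\T'^\perp}\Delta$. The tensor
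\[
\chi=\bar z\otimes\Xi-a\,\bar z'\otimes P_{\T^\perp}\Xi
\]
is orthogonal to $\mathcal W+\mathcal W'$, so $h_1\ge\fnorm{P_{\T'^\perp}\Delta}/\|\chi\|$. Since $\fnorm{P_{\T^\perp}\Xi}\ge\sigma_{\min}(B_1)\sigma_{\min}(B_2)$,
\[
\|\chi\|^2=1-a^2\fnorm{P_{\T^\perp}\Xi}^2\le\min(1,\alpha_1+r\bar\beta+r\bar\gamma).
\]
Finally, the AM--GM inequality for squared singular values gives
\[
\fnorm{P_{\T'^\perp}\Delta}^2=\fnorm{(I-B_1B_1^\top)^{1/2}S(I-B_2B_2^\top)^{1/2}}^2\ge(1-o(1))\prod_i(\beta_i\gamma_i)^{1/r}.
\]
The same bound holds for $\fnorm{P_{\T^\perp}\Delta'}^2$, and \eqref{eq:D} follows.

\paragraph{Step 2: The overlap $q$.}
We have
\begin{equation}
q^2\le(1+CM^{-5})\frac{\fnorm{B_1}^2\fnorm{B_2}^2}{r^2},\qquad1-q^2\ge(1-CM^{-2})(\bar\beta\boxplus\bar\gamma).
\label{eq:q}
\end{equation}
The first bound follows from $|q|\le\opnorm S\opnorm{S'}\fnorm{B_1}\fnorm{B_2}$. It implies the second when $\bar\beta\boxplus\bar\gamma\ge M^{-3}$. Otherwise every $\beta_i\le M^{-2}$. Writing $S$ in the left singular bases of $B_1$ and $B_2$, we then get
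\[
1-q^2\ge1-\fnorm{B_1^\top SB_2}^2=\sum_{i,j}S_{ij}^2(\beta_i\boxplus\gamma_j)\ge(1-M^{-2})\,r\sigma_{\min}(S)^2(\bar\beta+\bar\gamma).
\]
This proves \eqref{eq:q}. Put $\delta=\max(\alpha_1,1-q^2)$, so that $\bar\beta,\bar\gamma\le2\delta$.

\paragraph{Step 3: Reduction to three scalars.}
For $k,k'>0$ consider $\psi(\beta)=k\log\beta-k'\log(\alpha_1\boxplus\beta)$ on $(0,1]$. The function $\beta\psi'(\beta)$ is nonincreasing and is positive near zero. So $\psi$ increases up to some $\beta_*\in(0,1]$ and decreases afterwards. On the increasing part $\beta\psi''\le-\psi'\le0$. Thus $\psi(\min(\beta,\beta_*))$ is a concave majorant of $\psi$, and Jensen's inequality gives $\sum_i\psi(\beta_i)\le r\psi(\min(\bar\beta,\beta_*))$.

Divide \eqref{eq:density} by \eqref{eq:D}, and apply this to the $\beta_i$ and to the $\gamma_i$. We obtain positive numbers $\alpha_2\le\bar\beta$ and $\alpha_3\le\bar\gamma$ such that
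\[
\frac{\varpi^2}{\D}\le10Mm^{2r^2}\,r\delta\,e^{-\Psi}\,
\frac{(1-q^2)^3(\alpha_1\boxplus\alpha_2)^{2r^2}(\alpha_1\boxplus\alpha_3)^{2r^2}}{\alpha_1^{3r^2+4}(\alpha_2\alpha_3)^{2r^2+r+2}},
\]
where
\begin{equation}
\Psi=M\log\frac{1-q^2}{\alpha_1}+rm\log\frac{\alpha_1\boxplus\alpha_3}{\alpha_2}+rn\log\frac{\alpha_1\boxplus\alpha_2}{\alpha_3}.
\label{eq:psi}
\end{equation}
Let $\alpha_{\min},\alpha_{\max}$ be the extreme values of $\alpha_1,\alpha_2,\alpha_3$, and let $\nu=\delta/\alpha_{\min}\ge1$. Each base in the numerator is at most $3\delta$, and each $\alpha_i\ge\delta/\nu$. Therefore
\begin{equation}
\varpi\,\D^{-1/2}\le\sqrt M\,m^{r^2}(2\nu)^{Cr^2}\,\delta^{-(3r^2+2r+4)/2}\,e^{-\Psi/2}.
\label{eq:master}
\end{equation}

\paragraph{Step 4: Lower bounds on $\Psi$.}
Put $(k_1,k_2,k_3)=(M,rm,rn)$ and $s=t_1+t_2+t_3$. For $\{i,j,l\}=\{1,2,3\}$ we have $k_l=t_i+t_j$. Regrouping \eqref{eq:psi} gives
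\begin{equation}
\Psi=M\log\frac{1-q^2}{\alpha_2\boxplus\alpha_3}+\sum_{i\ne j}t_i\log\Bigl(1+\frac{\alpha_i(1-\alpha_j)}{\alpha_j}\Bigr).
\label{eq:psi2}
\end{equation}
The first term is at least $-o(1)$ by \eqref{eq:q}, and all the others are nonnegative. Let $b^2=\fnorm{B_1}^2+\fnorm{B_2}^2$. For a small constant $c_0\le1/4$, fixed in Step~5, let
\[
\mathcal N=\{a^2\le c_0,\ mb^2\le c_0M\}.
\]
We need four bounds:
\begin{align*}
\text{(a)}\quad&\Psi\ge c\alpha_1mb^2-1&&\text{everywhere},\\
\text{(b)}\quad&\Psi\ge cM\log(2\nu)&&\text{outside }\mathcal N,\\
\text{(c)}\quad&\Psi\ge cM\log(2r)&&\text{if }\delta\le1/4,\\
\text{(d)}\quad&\Psi\ge\Theta-C&&\text{if }\delta\le1/s .
\end{align*}

For (a), keep the terms with $i=1$ in \eqref{eq:psi2}. Use $t_1\ge crm$ and $(1-\alpha_2)+(1-\alpha_3)\ge b^2/r$.

For (b), suppose first that $\alpha_{\min}>1-c_0$. Then $\nu\le2$ and $a^2<c_0$, so $mb^2>c_0M$ and (a) applies. Otherwise one term of the sum is at least $cM\log(1+c_0\alpha_{\max}/\alpha_{\min})$. Combine it with the first term of \eqref{eq:psi2} and with
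\[
\nu\le\frac{2\alpha_{\max}}{\alpha_{\min}}\max\Bigl(1,\frac{1-q^2}{\alpha_2\boxplus\alpha_3}\Bigr).
\]

For (c), all $\alpha_j\le1/2$. With $\lambda=\alpha_2/\alpha_1$, two terms of the sum give at least $t_2\log(1+\lambda/2)+t_1\log(1+1/(2\lambda))$. Use the first when $\lambda\ge\sqrt r$. Otherwise the second is at least $c\sqrt r\,M$.

For (d), we have $\alpha_i\boxplus\alpha_j\ge(1-2/s)(\alpha_i+\alpha_j)$ and $k_1+k_2+k_3=2s$. By \eqref{eq:psi} and \eqref{eq:q}, $\Psi\ge\sum_lk_l\log((\alpha_i+\alpha_j)/\alpha_l)-C$. The weighted AM--GM inequality gives
\[
(\alpha_i+\alpha_j)^{k_l}\ge(k_l\alpha_i/t_j)^{t_j}(k_l\alpha_j/t_i)^{t_i}.
\]
The product of the right-hand sides over the three pairs is $e^\Theta\prod_l\alpha_l^{k_l}$, which proves (d).

By (b), outside $\mathcal N$ the factor $(2\nu)^{Cr^2}$ in \eqref{eq:master} can be absorbed:
\begin{equation}
\varpi\,\D^{-1/2}\le\sqrt M\,m^{r^2}\,\delta^{-(3r^2+2r+4)/2}\,e^{-(1/2-Cr^2/M)\Psi}.
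\label{eq:master2}
\end{equation}

\paragraph{Step 5: Nearly orthogonal pairs.}
Let $\xi=Ma^2$ and $\xi'=mb^2/r^2$. The number $a$ and the entries of $B_1,B_2$ are distributed as coordinates of uniform unit vectors. Since $m\le Cn$, Jensen's inequality gives $\E e^{c(\xi+\xi')}\le C$. On $\mathcal N$, apply $-\frac12\log(1-t)\le t$ for $t\le1/2$ to \eqref{eq:D}, and use \eqref{eq:q}:
\[
\log\D^{-1/2}\le Mq^2+3r^2a^2+(ma^2+2)b^2+o(1)\le C\frac{r^2}M(1+\xi')(\xi+\xi')+o(1).
\]
The right-hand side tends to zero in probability. On $\mathcal N$ we have $r^2\xi'/M\le c_0$, so it is also at most $C(c_0+o(1))(\xi+\xi')+o(1)$. Choose $c_0$ so small that $\D^{-1/2}1_{\mathcal N}$ is bounded in $L^2$. Then $\E[\mathcal R_\eps1_{\mathcal N}]\le1+o(1)$.

\paragraph{Step 6: Intermediate pairs.}
Consider the pairs outside $\mathcal N$ with $\delta>1/4$. There $2\nu\ge\max(2,1/(2\alpha_1))$. Apply the average of (a) and (b) in \eqref{eq:master2}, and integrate the Gaussian factor over $(B_1,B_2)\in\R^{2r^2}$. The contribution to $\E\,\mathcal R_\eps$ is at most
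\[
\sqrt M\sup_{0<\alpha_1\le1}(C/\alpha_1)^{r^2}\max\bigl(2,1/(2\alpha_1)\bigr)^{-cM}=o(1).
\]
Pairs with $\delta\le1/4$ lie outside $\mathcal N$. By (c), \eqref{eq:master2} and \eqref{eq:sizes}, those with $1/s<\delta\le1/4$ contribute at most $M^{Cr^2}e^{-cM\log(2r)}=o(1)$.

\paragraph{Step 7: Close pairs.}
Let $\delta\le1/s$. We first show that
\begin{equation}
\sqrt{1-\sigma_1^2}\le Cr\delta^{3/2}.
\label{eq:third}
\end{equation}
Changing the signs of $z'$ and $\Delta'$ does not change $E_{x'}$, so assume $a,q\ge0$. Take principal bases $v,v'$ of the two row spaces, and set $u=\Delta v$ and $u'=\Delta'v'$. Then $\|z'-z\|\le\sqrt{2\delta}$, and $\fnorm{u'-u},\fnorm{v'-v}\le C\sqrt{r\delta}=o(1)$. Interpolate each factor linearly to obtain the cubic curve $X(t)=z_t\otimes u_tv_t^\top$. The vector $X(0)+\dot X(0)/2$ lies in $E_x$ and has norm $1-o(1)$. The vector $X(1)-\dot X(1)/2$ lies in $E_{x'}$. Their difference is $\frac12(z'-z)\otimes(u'-u)(v'-v)^\top$, which proves \eqref{eq:third}.

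Now consider a shell $\delta_*/2<\delta\le\delta_*$ with $\delta_*\le1/s$. In it, $a$ ranges over a set of length at most $2\delta_*$. Each of $B_1,B_2$ lies within distance $2r\delta_*$ of the orthogonal group, which has codimension $r(r+1)/2$. This neighborhood has volume at most $M^{Cr^2}\delta_*^{r(r+1)/2}$. Given the other variables, $S'$ lies in two spherical caps of radius $\sqrt{2\delta_*}$, which have probability at most $M^{Cr^2}\delta_*^{(r^2-1)/2}$.

The total power of $\delta_*$ from these constraints is $(3r^2+2r+1)/2$. Together with the power $3/2$ in \eqref{eq:third}, it cancels the power of $\delta$ in \eqref{eq:master2}. By the second bound in \eqref{eq:three}, (d), and $\Theta\le CM\log M$, each shell contributes at most $M^{Cr^2}\eps^{-1}e^{-\Theta/2}$.

Use dyadic shells down to $\delta_1=(\eps/2)^{M+p+1}$. Since $\eps\ge e^{-\Theta/2}$, there are at most $M^C$ of them, with $C$ independent of $C_1$. Their total is $o(1)$ when $C_1$ is large. Finally, $\PP(\delta\le\delta_1)\le\PP(\alpha_1\le\delta_1)\le\delta_1$. By the third bound in \eqref{eq:three}, the remaining pairs contribute at most $\eps$. Adding Steps~5--7 proves the lemma. \hfill$\square$

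\section{Proofs for the matching bound at rank one}
\label{app:first}

\subsection{Proof of Lemma~\ref{lem:first}}

\paragraph{Step 1: A Gaussian field.}
Consider a stationary point with $0<\hat L\le\ell$ and output $w=\A(uv^\top)$. Then $\|w-y\|\le\sqrt{2\Lambda\ell}$, so $u,v\neq0$. The unit vector $\zeta$ along $\nabla\phi(w)$ satisfies $(\A^*\zeta)v=0$ and $(\A^*\zeta)^\top u=0$. Hence $\zeta\perp w$ and $w=w(\zeta)$. In particular $\zeta$ lies in the band
\[
\mathcal B=\{\zeta\in S^{M-1}:|\langle\zeta,y\rangle|<2\sqrt{\Lambda\ell}\}.
\]
After normalizing $u$ and $v$, we obtain a zero in $\mathcal B\times S^{m-1}\times S^{n-1}$ of
\[
F(\zeta,u,v)=\Bigl(\langle\zeta,\A(uv^\top)\rangle,\ P_{\{\zeta,w(\zeta)\}^\perp}\A(uv^\top),\ P_{u^\perp}(\A^*\zeta)v,\ P_{v^\perp}(\A^*\zeta)^\top u\Bigr).
\]
In local orthonormal frames, $F$ is a smooth Gaussian field. At each point it is a standard Gaussian vector of dimension $M+m+n-3$, which is the dimension of the domain. By the Kac--Rice formula \cite[Theorem~6.2 and Proposition~6.5]{aw}, its expected number of zeros is
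\begin{equation}
(2\pi)^{-(M+m+n-3)/2}\int\E\bigl[\,|\det DF|\ \big|\ F=0\bigr].
\label{eq:kr}
\end{equation}

Write $\hat w=w/\|w\|$. Given $F=0$, we have $\A(uv^\top)=g\hat w$ with $g\sim N(0,1)$. The first component of $F$ has derivative $g$ in the direction $\dot\zeta=\hat w$, and zero in all orthogonal directions. Therefore
\[
|\det DF|=|g|\left|\det\begin{pmatrix}-g\Gamma&J_1&J_2\\J_1^\top&0&J_3\\J_2^\top&J_3^\top&0\end{pmatrix}\right| .
\]
The diagonal blocks have sizes $M-2$, $m-1$ and $n-1$. The matrices $J_1,J_2,J_3$ consist of distinct coordinates of $\A$, so they are standard Gaussian and independent of each other and of $(F,g)$. The matrix $\Gamma$ is the compression of $D\hat w(\zeta)$ to $\{\zeta,w\}^\perp$. By \eqref{eq:w} and \eqref{eq:dw}, it is deterministic and symmetric, with $\opnorm\Gamma\le M^C\sqrt\ell$.

\paragraph{Step 2: The determinant.}
For $d=(d_1,d_2,d_3)$, let $H_d$ be a matrix of the above form with $\Gamma=0$ and block sizes $d_i$. Expand $\E\det(H_d)^2$ over pairs of permutations. A pair contributes only if neither permutation maps an index into its own block, and every undirected edge is used an even number of times. Halving the multiplicities then leaves a disjoint union of cycles.

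A cycle of length two arises from one pair and has Gaussian moment $3$. A longer cycle has moment $1$ and arises from at most six pairs. In four of them both permutations traverse the cycle. In at most two they are complementary matchings. Such a cycle has two orientations. Hence
\[
\E\det(H_d)^2\le N_d:=\sum_\sigma3^{\#\mathrm{cycles}(\sigma)},
\]
where $\sigma$ ranges over permutations that move every index out of its block.

Let $A$ be the $3\times3$ matrix with zero diagonal and ones elsewhere. The exponential formula for cycles gives the weighted master theorem of \cite{foata}:
\begin{equation}
\sum_dN_d\prod_i\frac{\lambda_i^{d_i}}{d_i!}
=\exp\Bigl(3\sum_{j\ge1}\frac{\operatorname{tr}[(\operatorname{diag}(\lambda)A)^j]}j\Bigr)
=(1-\lambda_1\lambda_2-\lambda_1\lambda_3-\lambda_2\lambda_3-2\lambda_1\lambda_2\lambda_3)^{-3}.
\label{eq:gf}
\end{equation}
With $(k_1,k_2,k_3)=(M,m,n)$, take $\lambda_i=t_jt_l/(t_ik_i)$, where $\{i,j,l\}=\{1,2,3\}$. Then $\lambda_i\le C$ and $\prod_i\lambda_i^{-k_i}=e^\Theta$. Also $\sum_i\lambda_i/(1+\lambda_i)=1$, which says that the polynomial in \eqref{eq:gf} vanishes. At $(1-1/s)\lambda$, where $s=t_1+t_2+t_3$, the polynomial is at least $1/s$ and the series converges. All its terms are nonnegative, so
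\[
N_{(M-2-j,\,m-1,\,n-1)}\le M^C\,C^j\,M!\,m!\,n!\;e^\Theta\qquad(0\le j\le M-2).
\]
Diagonalize $\Gamma$, which does not change the law of $J_1,J_2$. Expand the determinant in the diagonal entries and apply Cauchy--Schwarz to each principal minor. This gives
\[
\E\bigl[|\det DF|\mid F=0\bigr]\le M^C\sqrt{M!\,m!\,n!}\;e^{\Theta/2}\;\E\bigl[|g|(1+C|g|\opnorm\Gamma)^M\bigr].
\]
The last expectation is $O(1)$, because $\opnorm\Gamma$ is exponentially small.

\paragraph{Step 3: Volumes.}
By Stirling's formula, $(2\pi)^{-k/2}\operatorname{vol}(S^{k-1})\sqrt{k!}\le Ck$. The band $\mathcal B$ occupies at most a fraction $M^C\sqrt\ell$ of its sphere. Thus \eqref{eq:kr} is at most $M^C\sqrt{\ell e^\Theta}$, and Markov's inequality finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Theorem~\ref{thm:fail} gives the upper level. Lemma~\ref{lem:first} shows that, with high probability, no stationary point has loss in $(0,\ell]$ for $\ell=M^{-C}e^{-\Theta}$. It remains to deduce PL on $\I\cap\{\hat L\le\ell\}$, which need not be compact.

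Almost surely there are no unit vectors $\zeta,u,v$ with
\begin{equation}
(\A^*\zeta)v=0,\qquad(\A^*\zeta)^\top u=0,\qquad\A(uv^\top)=0 .
\label{eq:infinity}
\end{equation}
Indeed, each triple imposes $M+m+n-2$ independent linear conditions on $\A$, and the triples form a manifold of dimension $M+m+n-3$.

On our sublevel set, $\A(uv^\top)$ is close to $y$. So $\|u\|\|v\|$ is bounded below. As $\|v\|^2-\|u\|^2$ is fixed, both norms are bounded below. Strong convexity also gives $\|\nabla\phi\|^2\ge2\phi/\Lambda$ there.

If PL failed, there would thus be a sequence of points of positive loss along which the normalizations of $\nabla\phi,u,v$ converge to a triple satisfying the first two equations in \eqref{eq:infinity}. If $uv^\top$ is unbounded along the sequence, the third equation holds too, which is impossible. Otherwise a subsequence converges to a stationary point of loss at most $\ell$. Its loss must be zero. But then $y$ is a critical value, which has probability zero by Appendix~\ref{app:tools}. \hfill$\square$

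\section{Proofs of Theorem~\ref{thm:pl} and Proposition~\ref{prop:onehot}}
\label{app:pl}

\paragraph{Proof of Theorem~\ref{thm:pl}.}
For a fixed unit vector $\zeta$, the matrix $G=\A^*\zeta$ is standard Gaussian. Suppose that $\fnorm{GV}\le2\eps$ for some $V\in\R^{n\times r}$ with orthonormal columns. Choose a set $I$ of $r$ rows that maximizes $|\det V_I|$. The matrix $VV_I^{-1}$ is the identity on these rows, and its entries are at most one in absolute value by Cramer's rule. So each column of $G$ indexed by $I$ is within $2\eps\sqrt n$ of the span of the $n-r$ other columns.

Given those other columns, this confines $r(m-n+r)$ independent standard Gaussians to $[-2\eps\sqrt n,2\eps\sqrt n]$. If $2n^{3/2}\eps\le1$, the probability that such a $V$ exists is therefore at most
\[
\binom nr(2\eps\sqrt n)^{r(m-n+r)}\le(2n^{3/2}\eps)^{(1+\eta)M}.
\]
With high probability $\opnorm\A\le M^C$. The unit sphere has an $\eps M^{-C}$-net of size at most $(3M^C/\eps)^M$. For $\eps=M^{-C'}$ with $C'$ large, a union bound shows that, with high probability, $\fnorm{(\A^*\zeta)V}\ge\eps$ for all unit $\zeta$ and all $V$.

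On $\I$ we have $v^\top v\succeq v_0^\top v_0$, and $\nabla_u\hat L=(\A^*\nabla\phi)v$. This proves the stated gradient bound. Every sublevel set of $\phi$ is compact, and on it $\|\nabla\phi\|^2/\phi$ is bounded below. This follows from strong convexity near $y$ and from compactness elsewhere. As $\inf\hat L\ge0$, PL holds at every level. For squared error, $\|\nabla\phi\|^2=2\phi/N$ everywhere. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:onehot}.}
Let $y$ be a vector of centered logits in which the true class of every sample is strictly largest. By Lemma~\ref{lem:interp}, with high probability $\A(\Delta)=y$ for a rank-one $\Delta$. Factor $t\Delta$ in $\I$ as in Section~\ref{sec:setup}, and let $t\to\infty$. The factors have squared norm $O(t)$, and $\hat L>0$ decays exponentially in $t$.

For a sample whose true class receives probability $p_*$, the logit gradient has norm at most $\sqrt2(1-p_*)\le-\sqrt2\log p_*$. Hence $\|\nabla\phi\|\le\sqrt2\,\phi$, and $\fnorm{\nabla\hat L}^2/\hat L=O(t\hat L)\to0$. \hfill$\square$

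\end{document}
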